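# Reconstruction of Depth-4 Multilinear Circuits with Unbounded Top Fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized reconstruction algorithm for multilinear $\Sigma\Pi\Sigma\Pi$ circuits over small finite fields that places no bound on the top fan-in. Suppose that a circuit over $\mathbb F_q$ has size $s$, and that every irreducible polynomial other than a variable divides at most $t$ of its top multiplication gates. From black-box access, the algorithm finds an equivalent multilinear $\Sigma\Pi\Sigma\Pi$ circuit, of no larger top fan-in, in time $2^{(qt\log s)^{O(t)}}$. This is quasi-polynomial for constant $t$ and polylogarithmic $q$. Bhargava, Saraf and Volkovich [BSV20] obtained quasi-polynomial time when the total number of top multiplication gates is constant, and asked about larger top fan-in.

The same algorithm reconstructs multilinear depth-4 circuits with arbitrary wiring and random coefficients. If the gates pairwise differ in polylogarithmically many factors, we recover the gates themselves in polynomial time.

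## 1 Introduction

In the reconstruction problem we may query a polynomial that has a small arithmetic circuit, and we must produce a circuit for it. The algorithm is *proper* if its output is of the same type as the hidden circuit. A multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit of size $s$ has the form

$$C=\sum_{i=1}^kF_i,\qquad F_i=\prod_jP_{ij},$$

where the $P_{ij}$ are multilinear polynomials with at most $s$ monomials, and the factors of each $F_i$ are variable-disjoint. We call the $F_i$ the *gates* and $k$ the *top fan-in*. Each gate may partition the variables in its own way, and the partitions are unknown. We take $s\ge\max\{n,k,4\}$, where $n$ is the number of variables.

Bhargava, Saraf and Volkovich [BSV20] reconstructed these circuits in quasi-polynomial time for constant $k$. Their analysis rests on the sparsity bound of Saraf and Volkovich [SV18], which rules out linear dependencies among gates that differ in $\Omega(k^2\log s)$ factors. A gate has at most $n$ factors, so this says nothing once $k$ exceeds $\sqrt n$. They pointed out this obstacle and asked for algorithms that handle larger top fan-in.

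We show that over small fields the number of gates need not be bounded. It is enough to bound the number of gates that have almost the same factors as a given one.

### 1.1 Our Results

Throughout, $\mathbb F$ is a field with $q$ elements.

**Theorem 1.** *Let $C$ be a multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit of size $s$ over $\mathbb F$, with $k$ arbitrary. Suppose that every irreducible polynomial other than a variable divides at most $t$ gates. There is a randomized algorithm that, given $n,s,t$ and black-box access to $C$, runs in time $2^{(qt\log s)^{O(t)}}$. With probability at least $1-1/s$ it outputs an equivalent multilinear $\Sigma\Pi\Sigma\Pi$ circuit over $\mathbb F$ with top fan-in at most $k$.*

This is a worst-case result. The case $t=1$ covers all circuits with pairwise coprime gates. The case $t=k$ covers all multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuits.

The next result assumes nothing about the structure of the circuit. A *wiring* specifies the gates and the set of monomials of every $P_{ij}$.

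**Theorem 2.** *Fix any wiring of a multilinear $\Sigma\Pi\Sigma\Pi$ circuit of size $s$. Draw the coefficients of the $P_{ij}$ independently from distributions on $\mathbb F\setminus\{0\}$ that give each value probability at most $1/2$. With probability at least $1-1/s$ over the coefficients, the conclusion of Theorem 1 holds with running time $2^{(q\log s)^{O(1)}}$.*

Both theorems follow from Theorem 5.1. For gates that are pairwise far apart we can say more.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $C$ be a multilinear $\Sigma\Pi\Sigma\Pi$ circuit of size $s$ over $\mathbb F$. Suppose that for any two gates, at least $c(q\log s)^7$ irreducible polynomials other than variables divide exactly one of them. Then the gates can be recovered from black-box access in randomized time $\mathrm{poly}(s,\log q)$.*

**Remark 1.1.** As in [BSV20], queries may come from an extension of $\mathbb F$.

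**Remark 1.2.** Small fields are essential to these results. The identity $\sum_{\alpha\in\mathbb F}\prod_{j=1}^{q-2}(x_j+\alpha)=0$ shows that the threshold in Theorem 3 must grow with $q$.

Over an infinite field, the case $t=1$ is as hard as the unrestricted problem. By interpolation, a product $\prod_jP_j$ of nonconstant factors is a linear combination of the products $\prod_j(P_j+\alpha c_j)$ for $n+1$ nonzero values of $\alpha$. If the constants $c_j$ are chosen generically for each gate, all the new gates are pairwise coprime.

We do not solve the worst-case problem when many gates share most of their factors. See Section 6.

### 1.2 Related Work

Top fan-in one was handled in [SV10], and top fan-in two in [GKL12, Vol17]. The closest work is [BSV20], whose algorithm runs in time $q^{(\log s)^{f(k)}}$ with $f(k)=2^{2^{k+1}}$. It is deterministic, and its dependence on $q$ is better than ours. For polylogarithmic $q$ and constant $k$, Theorem 1 lowers $f(k)$ to $O(k)$.

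The worst-case proper algorithms for depth-3 circuits in [KS09, BSV21, PSV24, BS25, SSV25] also need small top fan-in. Large top fan-in has been handled improperly for set-multilinear depth-3 circuits [BBB+00], and under non-degeneracy conditions for other models [KS19, GKS20]. Shpilka and Tal [ST26] and Kaplan, Shpilka and Tal [KST26] recently gave worst-case proper algorithms for sums of $k$ powers of sparse polynomials, when the exponent exceeds a polynomial in $k$ and the degree. Gupta, Kayal and Lokam [GKL11] reconstruct random multilinear formulas, but there the variable partitions are random as well.

We use several known ideas.

- Distances between gates, and clustering by distance, come from [KS09, BSV20].
- A product of many independent factors usually vanishes at a random point of a small field. This is the basis of the lower bound of Grigoriev and Karpinski [GK98].
- Shifted sparse polynomials have monomials of small support [ASS13, For15, GKST15]. Lemma 3.1 is a form of this fact.
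- Lemma 3.5 adapts Zippel's interpolation [Zip79] and the commutator test of [SV10].
- Lemma 3.7 is a Wronskian-type argument built on a lemma of [BSV23].

**Hardness Results.** Minimizing the top fan-in is NP-hard even for set-multilinear depth-3 circuits [Hås90], and we do not claim a minimal output. By depth reduction [AV08, Tav13], an efficient algorithm for all multilinear depth-4 circuits would give a subexponential one for general multilinear circuits. Depth reduction reuses each factor in many gates, so our theorems do not have this consequence.

### 1.3 Organization

Section 2 outlines the proof and Section 3 collects algebraic tools. Section 4 proves the structural results. Section 5 presents and analyzes the algorithm, and Section 6 lists open questions.

## 2 Overview of Proof

We work at points with nonzero coordinates in a field $\mathbb K$ of polylogarithmic size. At a random such point, a sparse irreducible polynomial vanishes with probability roughly $1/|\mathbb K|$. A gate with many factors therefore vanishes to high order.

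### 2.1 The case of distant gates

Let $f$ be the input polynomial. Expand $f$ around a random point $\beta$ and find its trailing monomial. This monomial comes from a gate $F$ with the least order of vanishing at $\beta$. Change the coordinates that occur in the monomial, obtaining a point $a$ with $F(a)\ne0$.

We prove that every other gate still vanishes to high order at $a$. The failure probability is small enough for a union bound over all pairs of gates, so the top fan-in enters the distance threshold only through $\log k$. The low-order Taylor expansion of $f$ at $a$ is therefore that of $F$, and it determines $F$ efficiently. We subtract $F$ and repeat.

### 2.2 The general case

Gates that have many factors and are close to each other form clusters of at most $t$ gates. We treat a cluster as one gate with one less sparse factor. We do not know the scale of a cluster. However, any product that matches $f$ to sufficiently high order lies in the span of the gates and cancels one of them.

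The main difficulty comes from gates with few factors. They can satisfy arbitrary linear relations, so they cannot be identified individually. They also mask the other gates, since they do not vanish to high order. Their sum is sparse, but we can separate it from the rest only if there is a gap in the numbers of factors.

We create such a gap. A gate whose number of factors lies in a suitable polylogarithmic window can be located by exhaustive search, after we extract a random coefficient with respect to a few of its variables. This extraction either annihilates a far gate or leaves it with many factors of its own. Once the window is empty, we recover the sparse part. We then peel off the remaining clusters as above.

## 3 Preliminaries

Logarithms are in base 2, and $\ell=\lceil\log s\rceil$. Let $\mathbb K$ be the smallest extension of $\mathbb F$ with more than $2^{20}t^3\ell$ elements. Put $\kappa=|\mathbb K^*|$, so that

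$$2^{20}t^3\ell\le\kappa\le2^{20}q\,t^3\ell .$$

A *torus point* is a point with all coordinates in $\mathbb K^*$.

Interpolation and identity tests use a larger extension, whose size is a large fixed power of the running time. Their total error is negligible, and we omit it from the analysis.

### 3.1 Polynomials

The irreducible factors of a nonzero multilinear polynomial $h$ are variable-disjoint, and their numbers of monomials multiply. They stay irreducible over extensions, since splitting along a partition of the variables is a rank-one condition on the coefficients.

Let $\mathrm{Irr}(h)$ be the set of irreducible factors of $h$ with at least two monomials, taken up to scalars. Define

$$m(h)=|\mathrm{Irr}(h)|,\qquad \delta(g,h)=|\mathrm{Irr}(g)\setminus\mathrm{Irr}(h)|,\qquad \mathrm{dist}(g,h)=\delta(g,h)+\delta(h,g).$$

Both $\delta$ and $\mathrm{dist}$ satisfy the triangle inequality.

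A polynomial is *$\sigma$-sparse* if it has at most $\sigma$ monomials. A nonzero multilinear polynomial is *$\sigma$-split* if its irreducible factors are $\sigma$-sparse. A multilinear $\sigma$-sparse $h$ has $m(h)\le\log\sigma$. The *blocks* of $h$ are the variable sets of the members of $\mathrm{Irr}(h)$, together with a singleton for every other variable.

The *order* $\mathrm{ord}_ah$ is the least degree of a monomial of $h(a+y)$, and $\mathrm{ord}_a0=\infty$. It can be computed by restricting $h$ to a random line through $a$. For multilinear $h$, changing one coordinate of $a$ changes the order by at most one.

A *face* $\phi$ consists of a set $Z$ of variables and a bit $\epsilon_z$ for each $z\in Z$. We write $h|_\phi$ for the coefficient of $\prod_{z\in Z}z^{\epsilon_z}$ in $h$. It is a polynomial in the variables outside $Z$. To evaluate it for multilinear $h$, substitute $z=\epsilon_z\tau$ and interpolate the coefficient of $\tau^{\sum\epsilon_z}$. If $h$ is $\sigma$-split, then $h|_\phi$ is zero or $\sigma$-split.

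### 3.2 Sparse Polynomials

We use the following *halving* observation. If $h$ is divisible by $x-\alpha$ with $\alpha\neq0$, then every monomial in the other variables that occurs in $h$ occurs with at least two powers of $x$.

**Lemma 3.1.** *If $h\ne0$ is $\sigma$-sparse with individual degrees at most $r$, then $\mathrm{ord}_ah\le r\log\sigma$ at every torus point $a$.*

*Proof.* Write $h=(x_1-a_1)^bh'$ with $h''=h'|_{x_1=a_1}\ne0$. Then $\mathrm{ord}_ah\le b+\mathrm{ord}_ah''$ and $b\le r$. The polynomial $h''$ is $\sigma$-sparse, and by halving it is $\sigma/2$-sparse if $b\ge1$. Induct on the number of variables. □

**Lemma 3.2.** *Let $R_1,\dots,R_N$ be nonzero $2s^4$-sparse polynomials over $\mathbb K$ with individual degrees at most $4$, such that each variable occurs in at most two of them. Give the variables independent values, each uniform on a subset of $\mathbb K^*$ of size at least $\kappa-1$. Then each $R_i$ vanishes with probability at most $1/2$. The probability that at least $N/4$ of them vanish is at most $2^{-N/2}$.*

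*Proof.* Substitute the variables one at a time. Call the step for $x$ *risky* for $R_i$ if the current $R_i$ is nonzero and divisible by $x-\alpha$ for some $\alpha\in\mathbb K^*$. There are at most four such $\alpha$, and $R_i$ can become zero only at a risky step. By halving, $R_i$ has at most $\log(2s^4)\le5\ell$ risky steps. So it vanishes with probability at most $20\ell/(\kappa-1)$.

There are at most $5\ell N$ risky steps in all. Each annihilates some polynomial with conditional probability at most $8/(\kappa-1)$, and it annihilates at most two. With $b=\lceil N/8\rceil$, the second probability is at most

$$\binom{5\ell N}{b}\Big(\frac8{\kappa-1}\Big)^b\le\Big(\frac{960\,\ell}{\kappa-1}\Big)^b\le16^{-b}.\qquad\square$$

**Corollary 3.3.** *Let $h$ be $s$-split, and fix $N$ members of $\mathrm{Irr}(h)$. At a uniform torus point at least $N/(4\kappa)$ of them vanish, except with probability $\exp(-N/(16\kappa))$.*

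*Proof.* Write a member as $Ax+B$, where $A,B$ are nonzero and do not involve $x$. By Lemma 3.2, $AB$ takes a nonzero value with probability at least $1/2$. In that case one value of $x$ in $\mathbb K^*$ is a root. The members are variable-disjoint, so they vanish independently, each with probability at least $1/(2\kappa)$. Apply the Chernoff bound. □

### 3.3 The Point $a(h)$

A *random pair* $(\beta,\gamma)$ consists of a uniform torus point $\beta$ and a point $\gamma$ whose coordinates $\gamma_j$ are independent and uniform in $\mathbb K^*\setminus\{\beta_j\}$.

Order the subsets of $[n]$ by size. Between two sets of equal size, prefer the one that omits the first element on which they differ.

**Definition 3.4.** For multilinear $h\neq0$, let $M(h)$ be the least set $M$ such that $\prod_{j\in M}y_j$ occurs in $h(\beta+y)$. Let $a(h)$ be the torus point that equals $\gamma$ on $M(h)$ and $\beta$ elsewhere.

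We use the following properties without comment.

- $|M(h)|=\mathrm{ord}_\beta h$. By Lemma 3.1, this is at most $\log\sigma$ if $h$ is $\sigma$-sparse.
- $h(a(h))\ne0$, because no proper subset of $M(h)$ gives a monomial of $h(\beta+y)$.
- $M(gh)=M(g)\cup M(h)$ for variable-disjoint $g$ and $h$.
- $M(h)$ is computable from a black box. Take the lowest homogeneous part of $h(\beta+y)$. For $j=1,\dots,n$, set $y_j=0$ if this leaves that part nonzero. The remaining indices form $M(h)$.

### 3.4 Taylor Expansions

**Lemma 3.5.** *Given $d\ge1$, a torus point $a$, and a black box for a multilinear $h$, each of the following tasks can be done in randomized time $\mathrm{poly}(n,2^d,\log\kappa)$.*

1. *If $\mathrm{ord}_a(h-p)>8d$ for a multilinear $2^d$-sparse $p$, find $p$.*
2. *If $\mathrm{ord}_a(h-P)>8d$ for a $2^d$-split $P$ with $P(a)\ne0$, find $P$ in factored form.*

*Proof.* (1) For $j=1,\dots,n$ we find the projections of the monomials of $p$ to $x_1,\dots,x_j$. The previous step gives a set $V$ of at most $2^{d+1}$ possibilities. Write $p=\sum_{u\in V}u\cdot p_u(x_{j+1},\dots,x_n)$.

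Substitute $x=a+(v,w)$, where $v$ covers the first $j$ coordinates. Let $[\cdot]$ denote truncation to degree at most $d+1$ in $v$ and at most $d+1$ in $w$. Then

$$[h](v,w)=\sum_{u\in V}[u](v)\,[p_u](w).$$

By Lemma 3.1, the $[u]$ are linearly independent, and $[p_u]\ne0$ exactly when $p_u\ne0$. We can evaluate $[h]$ by bivariate interpolation. One random $w$ and $|V|$ random values of $v$, taken from the large extension, give an invertible linear system for the values $[p_u](w)$. These values show which $p_u$ are nonzero. For $j=n$ they are the coefficients of $p$.

(2) For distinct variables $x,y$, let $\Delta_{xy}P=P\,\partial_x\partial_yP-\partial_xP\,\partial_yP$. This is zero unless $x$ and $y$ occur in the same irreducible factor $g$.

If they do, then $\Delta_{xy}P=(P/g)^2\Delta_{xy}g$. Here $\Delta_{xy}g\neq0$, because $g$ divides neither $\partial_xg$ nor $\partial_yg$. As $P(a)\ne0$, Lemma 3.1 gives $\mathrm{ord}_a\Delta_{xy}P\le4d+2$.

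The difference $\Delta_{xy}h-\Delta_{xy}P$ has order greater than $8d-2\ge4d+2$. So $x$ and $y$ share a block exactly when $\mathrm{ord}_a\Delta_{xy}h\le4d+2$, and we can find the blocks.

For each block $B$, part (1) finds the polynomial $p_B$ obtained from $P$ by fixing the other variables to $a$. Finally, $P=h(a)\prod_B\big(p_B/h(a)\big)$. □

We call the second algorithm $\mathrm{Recover}(h,a,d)$. We also run it when its promise may fail. We then enforce the time bound, factor the output using [SV10], and discard the output unless it is a $2^d$-split polynomial over $\mathbb F$.

### 3.5 Linear Dependencies

**Lemma 3.6** ([BSV23]). *If $Q_0,\dots,Q_r$ are linearly independent polynomials, there is a set $Z$ of at most $r$ variables such that they remain linearly independent over the field of rational functions in the variables outside $Z$.*

**Lemma 3.7.** *Let $Q_0,\dots,Q_r$ be $2^d$-split, where $r\le t$ and $d\ge1$. Suppose that $Q_0$ is not in the span of the others, and that $Q_0(a)\ne0$ at a torus point $a$. If $h=\sum_ic_iQ_i$ with $c_0\neq0$, then $\mathrm{ord}_ah\le\kappa d$.*

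*Proof.* Passing to a basis among $Q_1,\dots,Q_r$, we may assume that all the $Q_i$ are independent. Take $Z$ from Lemma 3.6. Form the matrix whose $i$-th column lists the coefficients of $Q_i$ as a polynomial in $Z$. Some $r+1$ of its rows have a nonzero determinant $D$.

Write $Q_i=Q_i'Q_i''$, where $Q_i'$ is the product of the at most $r$ irreducible factors that meet $Z$. Then $D=D'\prod_iQ_i''$, where $D'$ is $2^{r(r+1)d}$-sparse with individual degrees at most $r+1$. Since $Q_0''(a)\ne0$, Lemma 3.1 gives

$$\mathrm{ord}_aD\le r(r+1)^2d+\sum_{i\ge1}\mathrm{ord}_aQ_i''.$$

Replacing column $0$ by the coefficients of $h$ multiplies $D$ by $c_0$. These coefficients have order at least $\mathrm{ord}_ah-r$. Hence

$$\mathrm{ord}_aD\ge\mathrm{ord}_ah-r+\sum_{i\ge1}\mathrm{ord}_aQ_i''.$$

It follows that $\mathrm{ord}_ah\le(r+1)^3d\le\kappa d$. □

**Lemma 3.8** (Sparsity bound [SV18]; see [BSV20, Corollary 4.8]). *Suppose that $Q_1,\dots,Q_r$ are $2^d$-split and sum to zero, and that no proper nonempty subsum is zero. Then each $Q_i/\gcd(Q_i,Q_j)$ is $2^{5r^2d}$-sparse. In particular, $\delta(Q_i,Q_j)\le5r^2d$.*

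## 4 Depth-4 Multilinear Circuits

We fix the scales

$$r_j=\kappa^{13j},\qquad d_j=\kappa r_j\quad(0\le j\le t),\qquad \Lambda=\kappa r_t.$$

**Definition 4.1** (Scattered Circuits). A gate $F$ is *heavy* if $m(F)\ge\kappa\Lambda$. A circuit is *$t$-scattered* if every heavy gate has at most $t$ gates, itself included, within distance $\Lambda$.

Deleting or rescaling gates preserves this property. We may therefore assume that **the gates are linearly independent**, by rewriting their sum in a basis chosen among them.

### 4.1 Clusters

Let $\Gamma_j$ be the graph that joins two gates when their distance is at most $r_j$. For $0\le j<t$, a *cluster of level $j$* is a set of at most $t$ gates that is a connected component of both $\Gamma_j$ and $\Gamma_{j+1}$.

**Lemma 4.2.** *In a $t$-scattered circuit the following hold.*

1. *Every heavy gate belongs to a cluster. If all gates are heavy, the maximal clusters partition the gates.*
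2. *Let $P$ be the sum of a cluster of level $j$, and let $G$ be the product of the factors that lie in $\mathrm{Irr}(F)$ for all its gates $F$. Then $\mathrm{dist}(F,G)\le tr_j$ for each of these gates. Moreover, $F/G$ and $P/G$ are nonzero and $2^{d_j/2}$-sparse.*

*Proof.* Suppose that the component of a heavy gate $F$ in $\Gamma_t$ has more than $t$ gates. It then contains a connected set of $t+1$ gates including $F$. All of these are within distance $tr_t\le\Lambda$ of $F$, a contradiction.

So the components of $F$ in $\Gamma_0,\dots,\Gamma_t$ are $t+1$ nested sets with sizes between $1$ and $t$. Two consecutive ones coincide and form a cluster. Any two clusters are nested or disjoint, which proves (1).

For (2), take a spanning tree of the cluster in $\Gamma_j$. A factor of $F$ that is missing from another gate of the cluster divides exactly one endpoint of some tree edge. There are at most $tr_j$ such factors. So $F/G$ is $s^{tr_j}$-sparse and $P/G$ is $ts^{tr_j}$-sparse, and $ts^{tr_j}\le2^{d_j/2}$. Linear independence gives $P\neq0$. □

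### 4.2 Isolating a Gate

The next lemma shows that moving from $\beta$ to a nonzero of $F$ does not remove many zeros of $G$, even though the two variable partitions may be unrelated.

**Lemma 4.3.** *Let $F,G$ be $s$-split with $\delta=\delta(G,F)\ge\kappa^5$. For a random pair, $\mathrm{ord}_{a(F)}G>\delta/\kappa^4$, except with probability $2^{-\delta/\kappa^4}$.*

*Proof.* Put $a=a(F)$ and $N=\lceil\delta/\kappa^2\rceil$. Consider the bipartite graph between $\mathrm{Irr}(G)\setminus\mathrm{Irr}(F)$ and the blocks of $F$, in which a factor is joined to the blocks it meets. By König's theorem, it has a vertex cover of size less than $N$ or a matching of size $N$.

*Case 1: a small cover.* At least $\delta/2$ of the factors lie outside the cover, and all their variables lie in blocks of the cover. By Corollary 3.3, at least $\delta/(8\kappa)$ of them vanish at $\beta$, except with probability $\exp(-\delta/(32\kappa))$.

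The points $a$ and $\beta$ differ in at most $\ell$ coordinates of each block. So at most $\ell\delta/\kappa^2\le\delta/(16\kappa)$ of these factors change value, and $\mathrm{ord}_aG\ge\delta/(16\kappa)$.

*Case 2: a large matching.* There are variables $z_1,\dots,z_N$ that lie in distinct factors $g_i'\in\mathrm{Irr}(G)\setminus\mathrm{Irr}(F)$ and in distinct blocks of $F$. Let $g_i$ be the factor of $F$ on the block of $z_i$. It may be $1$ or $z_i$. Write

$$g_i=A_iz_i+B_i,\qquad g_i'=A_i'z_i+B_i',\qquad R_i=A_i'B_i'\,(A_i'B_i-A_iB_i').$$

We have $A_i'B_i'\ne0$. If the last factor of $R_i$ were zero, then $g_i'$ would divide $A_i'g_i$ and hence $g_i$, which it does not. So $R_i\neq0$. The $R_i$ satisfy the hypotheses of Lemma 3.2, and none of them involves any of $z_1,\dots,z_N$.

We apply Lemma 3.2 three times. Except with probability $3\cdot2^{-N/2}$, each of the following holds for fewer than $N/4$ indices:

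- $g_i(\beta)=0$;
- $R_i(\beta)=0$;
- $R_i(\beta)\ne0$ and $R_i(a)=0$.

For the third application, fix $\beta$ and substitute it outside $M(F)$. Each $R_i$ with $R_i(\beta)\neq0$ remains a nonzero polynomial. Replace the other $R_i$ by $1$, and use the randomness of $\gamma$.

Let $I=\{i:g_i(\beta)\ne0\}$, and call $i\in I$ *good* if $R_i(a)\ne0$. Outside the exceptional event, at least $N/4$ indices are good.

Now condition on $I$, and on $\beta$ and $\gamma$ outside $\{z_i:i\in I\}$. For $i\in I$, the point $a$ equals $\beta$ on the block of $z_i$. The conditioning therefore determines $a$ outside $\{z_i:i\in I\}$, and it determines which indices are good. The values of the $z_i$ for $i\in I$ are independent, and each is uniform on the elements of $\mathbb K^*$ that are not roots of $g_i$.

For good $i$, the root $-B_i'(a)/A_i'(a)$ of $g_i'$ lies in $\mathbb K^*$ and is not a root of $g_i$. So the good $g_i'$ vanish at $a$ independently, each with probability at least $1/\kappa$. If at least $N/4$ indices are good, then $\mathrm{ord}_aG\ge N/(8\kappa)$, except with probability $\exp(-N/(32\kappa))$.

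In both cases the stated bounds follow from $\kappa\ge2^{20}$. □

**Corollary 4.4.** *Let $F,G$ be $s$-split. Except with probability $2\cdot2^{-\kappa}$, the following holds for all $d\geq 1$. If $\mathrm{dist}(F,G)\ge\kappa^7d$ and $\mathrm{ord}_\beta F\le\mathrm{ord}_\beta G+d$, then $\mathrm{ord}_{a(F)}G>\kappa d$.*

*Proof.* If $\delta(F,G)\ge\kappa^5$, assume the conclusion of Corollary 3.3 for $\mathrm{Irr}(F)\setminus\mathrm{Irr}(G)$. If $\delta(G,F)\ge\kappa^5$, assume the conclusion of Lemma 4.3.

Suppose that $\delta(G,F)<\kappa^5d$. Then $\delta(F,G)\ge\kappa^7d/2$. Each factor has order at most $\ell$, so

$$\mathrm{ord}_\beta F-\mathrm{ord}_\beta G\ge\kappa^6d/8-\ell\kappa^5d>d,$$

contrary to the hypothesis. Hence $\delta(G,F)\ge\kappa^5d$, and Lemma 4.3 applies. □

### 4.3 Random Faces

Corollary 4.4 isolates only gates of nearly minimal order. Random faces remove this restriction.

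Let $G$ be $s$-split, and designate one variable in each member of $\mathrm{Irr}(G)$. A *random face of $G$* selects each member independently with probability $\kappa^{-3}$. It consists of the designated variables of the selected factors, with independent uniform bits. We always have $G|_\phi\ne0$.

Let $F$ be $s$-split, and let $u$ be the number of selected factors outside $\mathrm{Irr}(F)$. Common factors of $F$ and $G$ restrict in the same way in both. In each of $F$ and $G$, at most $u$ other factors are touched, and each is replaced by at most $\ell$ new ones. So if $F|_\phi\ne0$, then

$$\delta(F|_\phi,G|_\phi)\ge\delta(F,G)-(\ell+1)u,\qquad \delta(G|_\phi,F|_\phi)\ge\delta(G,F)-(\ell+1)u.\tag{1}$$

**Lemma 4.5.** *Let $F,G$ be $s$-split with $\mathrm{dist}(F,G)\ge\kappa^5w$, where $w\ge\kappa$ is an integer. For a random face $\phi$ of $G$, except with probability $2^{-w/6}$, either $F|_\phi=0$ or $\delta(F|_\phi,G|_\phi)\ge w$.*

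*Proof.* Removing the common members of $\mathrm{Irr}(F)$ and $\mathrm{Irr}(G)$ changes none of these quantities, so assume that there are none. Let $W$ be the set of designated variables, and put $m=|W|$.

If $m<2\kappa^4w$, then $u\le m$, and (1) gives $\delta(F|_\phi,G|_\phi)\ge\kappa^5w-(\ell+2)m\ge w$ whenever $F|_\phi\ne0$.

So let $m\ge2\kappa^4w$. Except with probability $2\exp(-\kappa w/4)$, we have $\kappa w\le u\le2m/\kappa^3$. Condition on such a value of $u$. If $m(F)\ge\kappa u$, then (1) again suffices. Assume that $m(F)<\kappa u$.

Apply the face in $u$ steps. Each step picks a uniform unused variable of $W$ and a uniform bit. There are two cases.

*Case 1: some set of at most $2w$ members of $\mathrm{Irr}(F)$ contains at least $m/2$ variables of $W$.* The product of these members has at most $s^{2w}$ monomials. Each step picks one of their variables with probability at least $1/4$. It therefore eliminates any given monomial with probability at least $1/8$. Hence

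$$\Pr[F|_\phi\ne0]\le s^{2w}(7/8)^u\le(7/8)^w.$$

*Case 2: there is no such set.* Call an irreducible polynomial *tangled* if it involves at least two variables of $W$. No tangled polynomial divides $G|_\phi$. So the conclusion can fail only if $F|_\phi$ is nonzero and has fewer than $w$ tangled factors.

The last $w$ steps touch at most $w$ members of $\mathrm{Irr}(F)$. Failure therefore implies the following event, which is determined by the first $u-w$ steps: the current restriction $F'$ of $F$ is nonzero, and its tangled factors come from at most $2w$ members of $\mathrm{Irr}(F)$.

Suppose that this event occurs. Fewer than $m/2$ variables of $W$ lie in tangled factors of $F'$. At most $m(F')\le\ell\kappa u$ lie in the other members of $\mathrm{Irr}(F')$. At most $u$ are ever used, and $(\ell\kappa+1)u\le m/4$.

Thus at each of the last $w$ steps, at least $m/4$ unused variables of $W$ have the same exponent in all monomials of $F'$. Picking such a variable with the opposite bit annihilates the polynomial. Each step does this with probability at least $1/8$, so the failure probability is at most $(7/8)^w$.

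Finally, $(7/8)^w+2\exp(-\kappa w/4)\le2^{-w/6}$. □

**Corollary 4.6.** *Let $F,G$ be $s$-split with $\mathrm{dist}(F,G)\ge\kappa^{11}d$, where $d\ge1$ is an integer. Let $P=GH$, where $H\neq0$ is multilinear, $2^d$-sparse and variable-disjoint from $G$. For a random face $\phi$ of $G$ and an independent random pair, $\mathrm{ord}_{a(P|_\phi)}F|_\phi>\kappa d$, except with probability $2^{-\kappa d}$.*

*Proof.* Apply Lemma 4.5 with $w=\kappa^6d$, and then Lemma 4.3. They show that $F|_\phi$ has order greater than $\kappa^2d$ at $a(G|_\phi)$, except with probability $2^{-w/6}+2^{-\kappa^2d}$. This point differs from $a(P|_\phi)$ in $|M(H)|\le d$ coordinates. □

## 5 The Reconstruction Algorithm

Let $f$ be the sum of the gates. Call a polynomial $P$ *useful* if it is a linear combination $\sum_Fc_FF$ of the gates in which some $c_F$ equals $1$. Then $f-P$ has a circuit with fewer gates, each a multiple of an old gate. That circuit is again $t$-scattered, and its gates are independent.

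Put $m_1=\kappa^2\Lambda$ and $m_2=\kappa^5\Lambda$. We say that a gate $F$ lies *in the window* if $m_1\le m(F)\le m_2$. The subroutines Peel and Window are given in Sections 5.1 and 5.2. Every call uses fresh randomness.

> **Algorithm 1: Reconstruct.**
> 1. While $\mathrm{Window}(f)$ returns a product $P$, record $P$ and replace $f$ by $f-P$.
> 2. Run Lemma 3.5(1) on $f$ at a uniform torus point, with $d=2\ell m_1$. Record the result $J$ if it is nonzero, and replace $f$ by $f-J$.
> 3. While $f\ne0$, record $P=\mathrm{Peel}(f)$ and replace $f$ by $f-P$.
> 4. Output the sum of the recorded polynomials.
>
> Abort if a step fails or if more than $s$ polynomials are recorded.

**Theorem 5.1.** *Given black-box access to a $t$-scattered multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit of size $s$, Algorithm 1 runs in time $2^{\kappa^{O(t)}}$. With probability at least $1-1/s$, it outputs an equivalent multilinear $\Sigma\Pi\Sigma\Pi$ circuit over $\mathbb F$ with top fan-in at most $k$.*

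*Proof.* By Lemma 5.4, every product recorded in Step 1 is useful, and that step ends only when no gate lies in the window.

At that point, let $J$ be the sum of the gates with $m(F)<m_1$. It has at most $ks^{m_1}\le2^{2\ell m_1}$ monomials. Every other gate has $m(F)>m_2$. By Corollary 3.3, its order at the chosen point is at least $m_2/(4\kappa)>16\ell m_1$. So Step 2 recovers $J$.

All remaining gates are heavy. By Lemma 5.2, every product recorded in Step 3 is useful.

Each recorded polynomial is a multilinear product of $2^{\kappa^{O(t)}}$-sparse polynomials, and it removes at least one gate. So there are at most $k$ of them, and their sum is the input. The error probabilities add up to $O(s^3)\,2^{-\kappa}<1/s$. □

*Proof of Theorem 1.* Suppose that a heavy gate $F$ has $t$ other gates within distance $\Lambda$. Together they miss at most $t\Lambda<m(F)$ members of $\mathrm{Irr}(F)$. Some member then divides $t+1$ gates, contrary to the hypothesis. So the circuit is $t$-scattered, and Theorem 5.1 applies. □

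*Proof of Theorem 2.* Take $t=1$. Let $F=\prod_jP_j$ be a gate, and let $N$ be the number of $P_j$ with at least two monomials. If $N<\kappa\Lambda/\ell$, then $F$ is not heavy.

Otherwise, fix another gate $F'$ and its coefficients. The wiring determines the largest monomial dividing $P_j$. It also determines the set of variables that occur in members of $\mathrm{Irr}(P_j)$. So the event $\mathrm{Irr}(P_j)\subseteq\mathrm{Irr}(F')$ determines $P_j$ up to a scalar.

For the $N$ factors with at least two monomials, these events are independent, and each has probability at most $1/2$. Hence $\delta(F,F')\ge N/4>\Lambda$, except with probability $\exp(-N/16)$. A union bound shows that the circuit is $1$-scattered with probability at least $1-1/s$. □

### 5.1 Peeling

We begin with the simplest case.

*Proof of Theorem 3.* Take $t=1$, and choose $c$ so that all pairwise distances are at least $\kappa^7$. Draw a random pair, and assume the conclusion of Corollary 4.4 for all ordered pairs of gates. Let $F$ be a gate with least $M(F)$.

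By Corollary 4.4 with $d=1$, every other gate $G$ has order greater than $\kappa\ge8\ell$ at $a(F)$. Since $G(a(G))\ne0$, it follows that $M(G)\ne M(F)$. So $f\neq0$, $M(f)=M(F)$ and $a(f)=a(F)$.

Now $\mathrm{Recover}(f,a(f),\ell)$ returns $F$ in polynomial time. Subtract $F$, and repeat until the remainder is zero. □

> **Algorithm 2: Peel.**
> 1. Draw a random pair and compute $a=a(f)$.
> 2. For $i=0,\dots,t-1$: if $\mathrm{Recover}(f,a,d_i)$ gives a product $Q$ with $\mathrm{ord}_a(f-Q)>\kappa d_i$, return $Q$.

**Lemma 5.2.** *Suppose that $f\ne0$, the circuit is $t$-scattered, and all its gates are heavy. Then Peel returns a useful product, except with probability $2s^22^{-\kappa}$.*

*Proof.* Assume the conclusion of Corollary 4.4 for all ordered pairs of gates. Partition the gates into maximal clusters, and fix a level for each. Choose a cluster whose sum $P$ has least $M(P)$. Let $j$ be its level and $F$ one of its gates.

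Let $F'$ be a gate of another cluster, with sum $P'$ and level $j'$. Put $d=\max\{d_j,d_{j'}\}$. By Lemma 4.2(2),

$$\mathrm{ord}_\beta F\le\mathrm{ord}_\beta P+d/2\le\mathrm{ord}_\beta P'+d/2\le\mathrm{ord}_\beta F'+d.$$

The definition of a cluster gives $\mathrm{dist}(F,F')>\kappa^{12}d$. Corollary 4.4, used with $2d$, yields $\mathrm{ord}_{a(F)}F'>2\kappa d$. By Lemma 4.2(2) again, $a(F)$ and $a(P)$ differ in at most $d$ coordinates. So $\mathrm{ord}_{a(P)}F'>\kappa d$.

In particular $P'(a(P))=0$, so $M(P')\ne M(P)$. It follows that $a=a(P)$ and $\mathrm{ord}_a(f-P)>\kappa d_j$. Recover would therefore find $P$ at $i=j$, and so Peel returns some $Q$ at a level $i\le j$.

We have $\mathrm{ord}_a(P-Q)>\kappa d_i$ and $Q(a)=P(a)\ne0$. By Lemma 3.7 with $Q_0=Q$, the product $Q$ is a combination $\sum c_FF$ of the gates of the cluster. Some gate $F_0$ of the cluster is nonzero at $a$. Applying Lemma 3.7 to $P-Q=\sum(1-c_F)F$, with $Q_0=F_0$, gives $c_{F_0}=1$. □

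### 5.2 Emptying the Window

A *candidate* is a triple $(G,H,j)$, with $0\le j<t$, such that:

- $G$ is $s$-split over $\mathbb F$, with $m_1/2\le m(G)\le m_2$;
- $H$ is a nonzero multilinear $2^{d_j}$-sparse polynomial over $\mathbb F$, variable-disjoint from $G$.

We first show how to test a candidate.

> **Algorithm 3: Test$(G,H,j)$.** Put $P=GH$ and $d=d_j$. Perform $2^{3d}$ independent trials. In each trial, draw a random face $\phi$ of $G$ and a random pair, and check that $(f-P)|_\phi$ has order greater than $\kappa d$ at $a(P|_\phi)$. Accept if all checks pass.

**Lemma 5.3.** *Suppose that the circuit is $t$-scattered and that $GH$ is not useful. Then Test accepts with probability at most $2^{-2^\kappa}$.*

*Proof.* Let $\mathcal N$ be the set of gates at distance less than $\kappa^{11}d$ from $G$. Since $\kappa^{11}d\le r_t$, these gates are heavy and pairwise within distance $\Lambda$. So $|\mathcal N|\le t$. Call $F\in\mathcal N$ *close* if $\delta(G,F)\le\kappa d$.

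Write $\bar h$ for $h|_\phi$, and put $a=a(\bar P)$. Call a trial *decisive* if the following hold.

- (i) $\mathrm{ord}_a\bar F>\kappa d$ for every gate $F\notin\mathcal N$.
- (ii) Every selected factor divides every close gate.
- (iii) For each $F\in\mathcal N$ that is not close, at most $\delta(G,F)/\kappa$ selected factors lie outside $\mathrm{Irr}(F)$.

Condition (ii) holds with probability at least $(1-\kappa^{-3})^{t\kappa d}\ge2^{-d}$. By Corollary 4.6, condition (i) fails with probability at most $s2^{-\kappa d}$. By the binomial tail bound, condition (iii) fails with probability at most $t(3/\kappa^2)^d$. So a trial is decisive with probability at least $2^{-d-1}$.

Since $d\ge\kappa$, some trial is decisive, except with probability $2^{-2^\kappa}$. It remains to show that if a decisive trial passes, then $P$ is useful.

In such a trial, (i) gives

$$\mathrm{ord}_a\Big(\sum_{F\in\mathcal N}\bar F-\bar P\Big)>\kappa d.\tag{2}$$

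We need three further facts.

- (a) Every linear relation among $\bar P$ and the $\bar F$ with $F$ close also holds without the bars. Indeed, let $g$ be the product of the selected factors. By (ii), multiplication by $g/\bar g$ takes $\bar P$ to $P$, and takes each such $\bar F$ to $F$.
- (b) If $F\in\mathcal N$ is not close and $\bar F\ne0$, then $\delta(\bar P,\bar F)\ge\delta(\bar G,\bar F)>\kappa d/2$. This follows from (iii) and (1).
- (c) In a minimal linear dependency among $\bar P$ and the nonzero $\bar F$ with $F\in\mathcal N$, any two members have $\delta\le5(t+1)^2d\le\kappa d/4$. This is Lemma 3.8.

By (2) and Lemma 3.7, $\bar P$ lies in the span of $\{\bar F:F\in\mathcal N\}$. Write $\bar P=\sum c_F\bar F$ with minimal support. By (b) and (c), all gates in the support are close. By (a), $P=\sum c_FF$.

As $\bar P(a)\ne0$, some gate $F_0$ in the support has $\bar F_0(a)\neq0$. We claim that $\bar F_0$ is not in the span of the other $\bar F$ with $F\in\mathcal N$. Otherwise, take a minimal dependency among these polynomials that contains $\bar F_0$. By (c), each of its members $\bar F$ satisfies

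$$\delta(\bar P,\bar F)\le\delta(\bar P,\bar F_0)+\delta(\bar F_0,\bar F)\le\kappa d/2.$$

By (b), all the gates involved are close. By (a), they are then linearly dependent, a contradiction.

The polynomial in (2) equals $\sum_{F\in\mathcal N}(1-c_F)\bar F$. Lemma 3.7 with $Q_0=\bar F_0$ now gives $c_{F_0}=1$. So $P$ is useful. □

We generate candidates by exhaustive search. A face damages the factors that it selects, so we use a second face to restore them.

> **Algorithm 4: Window.** Draw a random pair. For each $j=0,\dots,t-1$:
> 1. For every face $\phi$ on at most $m_2$ variables, and every set $M$ of at most $\kappa m_2$ other variables, run $\mathrm{Recover}(f|_\phi,a,d_j)$. Here $a$ equals $\gamma$ on $M$ and $\beta$ elsewhere. Store each output with its face.
> 2. For every two stored pairs $(Q_1,\phi_1)$ and $(Q_2,\phi_2)$, let $g$ be the product of the irreducible factors of $Q_2$ that involve a variable of $\phi_1$. Form $P=Q_1\,g/(g|_{\phi_1})$, provided this is a multilinear polynomial.
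> 3. For each such $P$, test every candidate $(G,H,j)$ with $GH=P$ in which $G$ is a product of members of $\mathrm{Irr}(P)$. Return $P$ if a test accepts.
>
> If no test accepts, return nothing.

**Lemma 5.4.** *Window runs in time $2^{\kappa^{O(t)}}$. For a $t$-scattered circuit, the following hold except with probability $2^{-\kappa}$. Any product that it returns is useful. If some gate lies in the window, then it returns a product.*

*Proof.* Step 1 makes $(2n)^{O(\kappa m_2)}$ calls. A polynomial $P$ that yields a candidate has $m(P)\le m_2+d_j$, so it yields at most $2^{m_2+d_j}$ candidates. In all there are at most $2^{\kappa^{13t+9}}$ candidates, which gives the running time. Since $\kappa^{13t+9}\le2^{\kappa/2}$, Lemma 5.3 and a union bound show that only useful products are returned, except with probability $2^{-2^{\kappa-1}}$.

Now suppose that some gate lies in the window. It is heavy, so it belongs to a cluster, say of level $j$. Let $P=GH$ be the sum of this cluster, with $G$ as in Lemma 4.2(2), and put $d=d_j$. Then $(G,H,j)$ is a candidate.

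Every gate outside the cluster has distance greater than $r_{j+1}-tr_j\ge\kappa^{11}d$ from $G$. By Corollary 4.6, a random face $\phi$ of $G$ and a random pair satisfy

$$\mathrm{ord}_{a(P|_\phi)}(f-P)|_\phi>\kappa d,\tag{3}$$

except with probability $s2^{-\kappa d}$. So Test accepts this candidate, except with probability $2^{3d}s2^{-\kappa d}$.

It remains to show that the candidate is generated. For the analysis, draw two random faces $\phi_1,\phi_2$ of $G$, coupled so that no factor is selected by both. Except with probability $2s2^{-\kappa d}$, both satisfy (3) with the pair drawn by the algorithm.

Each $P|_{\phi_i}$ is $2^d$-split, and $|M(P|_{\phi_i})|\le\ell m_2+d\le\kappa m_2$. So Step 1 stores $Q_1=P|_{\phi_1}$ and $Q_2=P|_{\phi_2}$. The factors selected by $\phi_1$ are intact in $Q_2$, and their product is the polynomial $g$ of Step 2. That step therefore forms $P$. □

## 6 Open Questions

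- **Arbitrary sharing.** Can all multilinear depth-4 circuits over a fixed finite field be properly reconstructed in quasi-polynomial time? By Theorem 5.1, the remaining case is that of many heavy gates that are close to one another. A first step would be running time $2^{\mathrm{poly}(t,q,\log s)}$.
- **Derandomization.** The algorithm of [BSV20] is deterministic. Is there an explicit quasi-polynomial family of pairs $(\beta,\gamma)$ that can replace the random pair in Lemma 4.3?
- **Large fields.** Remark 1.2 shows that the coprime case over infinite fields contains the whole problem. That reduction does not apply to random coefficients. Does Theorem 2 hold with a running time that is polynomial in $\log q$ and quasi-polynomial in $s$?

## References

[ASS13] M. Agrawal, C. Saha, and N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. STOC, 2013.

[AV08] M. Agrawal and V. Vinay. Arithmetic circuits: A chasm at depth four. FOCS, 2008.

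[BBB+00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3), 2000.

[BS25] V. Bhargava and D. Shringi. Faster & deterministic FPT algorithm for worst-case tensor decomposition. ICALP, 2025. ECCC TR24-123.

[BSV20] V. Bhargava, S. Saraf, and I. Volkovich. Reconstruction of depth-4 multilinear circuits. SODA, 2020. Numbering follows ECCC TR19-104.

[BSV21] V. Bhargava, S. Saraf, and I. Volkovich. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. STOC, 2021.

[BSV23] V. Bhargava, S. Saraf, and I. Volkovich. Linear independence, alternants, and applications. STOC, 2023. ECCC TR23-032.

[For15] M. A. Forbes. Deterministic divisibility testing via shifted partial derivatives. FOCS, 2015.

[GK98] D. Grigoriev and M. Karpinski. An exponential lower bound for depth 3 arithmetic circuits. STOC, 1998.

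[GKL11] A. Gupta, N. Kayal, and S. V. Lokam. Efficient reconstruction of random multilinear formulas. FOCS, 2011.

[GKL12] A. Gupta, N. Kayal, and S. V. Lokam. Reconstruction of depth-4 multilinear circuits with top fan-in 2. STOC, 2012.

[GKS20] A. Garg, N. Kayal, and C. Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. FOCS, 2020.

[GKST15] R. Gurjar, A. Korwar, N. Saxena, and T. Thierauf. Deterministic identity testing for sum of read-once oblivious arithmetic branching programs. CCC, 2015.

[Hås90] J. Håstad. Tensor rank is NP-complete. *J. Algorithms*, 11(4), 1990.

[KS09] Z. S. Karnin and A. Shpilka. Reconstruction of generalized depth-3 arithmetic circuits with bounded top fan-in. CCC, 2009.

[KS19] N. Kayal and C. Saha. Reconstruction of non-degenerate homogeneous depth three circuits. STOC, 2019.

[KST26] N. Kaplan, A. Shpilka, and Y. Tal. PIT and reconstruction for sums of powers. arXiv:2611.07106, 2026.

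[PSV24] S. Peleg, A. Shpilka, and B. L. Volk. Tensor reconstruction beyond constant rank. ITCS, 2024.

[SSV25] S. Saraf, D. Shringi, and N. Varadarajan. Reconstruction of depth-3 arithmetic circuits with constant top fan-in. ECCC TR25-222, 2025.

[ST26] A. Shpilka and Y. Tal. Polynomial identity testing and reconstruction for depth-4 powering circuits of high degree. arXiv:2602.20832, 2026.

[SV10] A. Shpilka and I. Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. ICALP, 2010.

[SV18] S. Saraf and I. Volkovich. Black-box identity testing of depth-4 multilinear circuits. *Combinatorica*, 38(5), 2018.

[Tav13] S. Tavenas. Improved bounds for reduction to depth 4 and depth 3. MFCS, 2013.

[Vol17] I. Volkovich. On some computations on sparse polynomials. APPROX-RANDOM, 2017.

[Zip79] R. Zippel. Probabilistic algorithms for sparse polynomials. EUROSAM, 1979.
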